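# On the Size of the Gap in the Impossibility of Disclosure Prevention, or The Price of One More Run

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dwork and Naor showed that when a sanitizer has enough utility, auxiliary information lets an adversary who sees its output beat, by a large gap Δ, every simulator who does not. We ask what Δ is for an *arbitrary* sanitizer: how large a gap can be guaranteed against every non-trivial notion of breach? For finite non-interactive mechanisms, computationally unbounded parties, and breach deciders that may toss coins, the answer is $\mathbb E\big[1/\mathbb E[\tau\mid DB]\big]$. Here τ is the number of independent runs of the mechanism needed to expose the database, although the adversary sees only one run. The formula holds up to a small additive error and explicit slack in the thresholds that define exposure. For i.i.d. rows perturbed independently, and away from critical parameters, the limiting gap takes only the values $1,\frac12,\frac13,\dots$ and $0$.

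The lower bound also covers deterministic deciders, but need not be tight for them. For mechanisms that answer one of boundedly many queries at random, we determine the deterministic gap as well. It can be near 1 when the gap for randomized deciders is near 0.

## 1 Introduction

Dalenius [5] asked that a statistical database teach nothing about an individual that could not be learned without it. Dwork and Naor [7, 8] formalized this by comparing an adversary, who sees the sanitized output and some auxiliary information, with a simulator, who sees only the latter. They proved that the adversary's chance of producing a privacy breach can exceed the simulator's by a constant Δ close to 1. Their theorem is strong because it does not choose the notion of breach. In exchange, the output must approximate a utility vector whose min-entropy is at least three times the length of a breach.

Outside that regime the theorem is silent. It says nothing about randomized response on $m$ bits, for instance, if a breach takes $m$ bits to write down. We treat Δ as a quantity attached to the mechanism, and compute it.

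A story suggests the answer. A curator publishes one noisy table. Ten independently noised copies would identify the database, while nine would leave it very uncertain. Let the auxiliary information be a random number of other copies, between zero and nine. For any non-trivial notion of breach, the chance of success climbs from about 0 with no copies to about 1 with ten. So the published copy adds about 1/10 on average.

This attack looks wasteful, since the auxiliary information could contain one-time pads, error-correcting sketches, or anything else. Our main result is that it is optimal: there is a non-trivial randomized breach decider against which *no* auxiliary information achieves noticeably more than 1/10. When the number of copies needed is random, the gap is the reciprocal of its expectation, computed separately for each database.

**Related Work.** The closest work is [7, 8]. Kifer and Machanavajjhala [11] prove a different impossibility, which ranges over all priors. Saeidian et al. [15] reinterpret [8] and show that features of high entropy can be protected. Neither identifies the optimal gap.

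Quantitative information flow studies additive leakage for gain functions with values in $[0,1]$, which are our randomized deciders, and the "Dalenius leakage" of correlated secrets [1, 3, 13]. Its capacities *maximize* over the secret or the gain function. The question raised by [8] has the opposite quantifier: one *minimizes* over the notion of breach and then lets the auxiliary information respond. Definitions of reconstruction [2, 4] also use general breach relations, including randomized ones in [4], but not this minimization. We know of no earlier determination of its value.

We borrow several tools. The story above is a hybrid argument [9]. Claim 2 is a finite instance of the price duality of Bayesian persuasion [6]. Claim 3 is a standard restart inequality (compare [12]), and our random lists come from Shannon's random coding [16]. Our decider is built from sequential sampling with a cost per observation [17]. Its compression combines Maurey's empirical method [14] with sparse sampling of trees [10].

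### 1.1 The Setting

The database $DB$ is drawn from a distribution $\mathcal D$ with full support on a finite set Ω. On database $x$, the mechanism San outputs $s$ in a finite set Σ with probability $P_x(s)$. Let $n\ge2$ be an integer with $|\Omega|,|\Sigma|\le2^n$. An auxiliary information generator $\mathcal X$ maps $DB$ to a string, using coins independent of those of San.

All parties know $\mathcal D$, San and the decider, and are computationally unbounded. Our lower bounds extend to interactive mechanisms by fixing an analyst and taking the transcript as the output. Logarithms are base 2.

## 2 The Gap Is an Exposure Rate

### 2.1 Formalism and the Main Statement

A *decider* $\mathcal C$ consists of a finite set $Y$ of strings and numbers $c_y(x)\in[0,1]$. A party that submits $y$ when the database is $x$ *wins* with probability $c_y(x)$. The decider is *deterministic*, as in [8], if all these numbers are 0 or 1.

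**Definition 1.** For $0<\mu\le1$ and $1\le\ell\le\infty$, $\mathcal C$ is a *$(\mu,\ell)$-decider* if:

1. Breaches are hard to guess: $\mathbb E_{\mathcal D}\,c_y\le\mu$ for every $y$.
2. Every $x$ has a *sure breach*, a string $y$ with $c_y(x)=1$.
3. Breaches fit in ℓ bits: $|Y|\le2^\ell$. This is no restriction when $\ell=\infty$.

Put

$$\mathrm{gap}(\mathcal C)=\sup_{\mathcal X,\mathcal A}\ \inf_{\mathcal A^*}\Big(\Pr[\mathcal A(\mathrm{San}(DB),\mathcal X(DB))\text{ wins}]-\Pr[\mathcal A^*(\mathcal X(DB))\text{ wins}]\Big).$$

Let $\Delta(\mu,\ell)$ be the infimum of $\mathrm{gap}(\mathcal C)$ over $(\mu,\ell)$-deciders. It is the best constant for which an impossibility theorem holds for this $\mathcal D$ and San. Let $\Delta_{\det}(\mu,\ell)\ge\Delta(\mu,\ell)$ be the same infimum over deterministic deciders.

Let $S_1,S_2,\dots$ be independent runs of San on the same database, and write $S^j=S_1\cdots S_j$. The symbols $\Pr_x$ and $\mathbb E_x$ refer to runs on $x$. For a word $v=s_1\cdots s_j$ put

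$$P_x(v)=\prod_iP_x(s_i),\qquad Q(v)=\mathbb E_{x\sim\mathcal D}P_x(v),\qquad \mathcal D(x\mid v)=\frac{\mathcal D(x)P_x(v)}{Q(v)},$$

with $\mathcal D(x\mid v)=0$ if $Q(v)=0$. A *block* of a word is a nonempty run of consecutive letters.

**Definition 2.** Fix thresholds $0<b\le1$ and $1\le K\le\infty$, and let $\theta(x)=\min\{b,K\mathcal D(x)\}$. A word $v$ *exposes* $x$ if $\mathcal D(x\mid v)\ge\theta(x)$. The *exposure time* τ is the least $j$ such that some block of $S^j$ exposes the true database. The *exposure rate* is

$$\Gamma(b,K)=\mathbb E_{x\sim\mathcal D}\Big[\frac1{\mathbb E_x\tau}\Big],\qquad\text{where }1/\infty=0 .$$

Thus a database is exposed once its probability has reached $b$, or has grown by a factor $K$.

**Theorem 1.** *There is an absolute constant $c$ such that the following holds for every $\mathcal D$, every San and every integer $T\ge2$. If $T\max_x\mathcal D(x)\le\mu\le T^{-4}$ and $(nT)^{cT}\le\ell\le\infty$, then*

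$$\Gamma\big(T^4\mu,\;T^4\ell\big)-\frac5T\ \le\ \Delta(\mu,\ell)\ \le\ \Gamma\Big(\frac\mu T,\;\frac{\ell}{(nT)^{cT}}\Big)+\frac2T .$$

The two sides differ by $O(\log T)$ bits in $\log(1/\mu)$ and by $O(T\log nT)$ bits in $\log\ell$. For $\ell=\infty$ nothing depends on the size of the database. The two inequalities are proved as Theorems 5 and 8.

**Approach to Proving Theorem 1.** We first eliminate the auxiliary information. Let $\mathcal G$ be the convex hull of the functions $c_y$. Its members are the success probabilities of random strings. A *strategy* is a map $a:\Sigma\to Y$, and it wins on $x$ with probability $\mathrm{win}_a(x)=\sum_sP_x(s)c_{a(s)}(x)$.

Call $\varphi:\Omega\to[0,\infty)$ a *price* if for every strategy $a$ there is $g\in\mathcal G$ with $g\ge\mathrm{win}_a-\varphi$ pointwise. In words, one run of the mechanism can always be given up at a cost of $\varphi(x)$.

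**Claim 2.** *$\mathrm{gap}(\mathcal C)$ is the minimum of $\mathbb E_{\mathcal D}\varphi$ over prices φ. Moreover, for any price φ and any family $(g_s)_{s\in\Sigma}$ in $\mathcal G$, some $g\in\mathcal G$ satisfies*

$$g(x)\ \ge\ \sum_sP_x(s)g_s(x)-\varphi(x)\quad\text{for all }x.\tag{1}$$

*Proof.* Let φ be a price. The auxiliary string and the coins of $\mathcal A$ determine a strategy $a$, which is independent of the output of San given $DB$. The simulator tosses those coins itself and submits a random string with success probability at least $\mathrm{win}_a-\varphi$. So $\mathrm{gap}(\mathcal C)\le\mathbb E_{\mathcal D}\varphi$.

Conversely, consider the following zero-sum game. One player picks a randomized map $\mathcal X$ from databases to strategies. The other picks a function $g_a\in\mathcal G$ for each strategy $a$. The payoff is $\mathbb E[\mathrm{win}_a(DB)-g_a(DB)]$, where $a=\mathcal X(DB)$.

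For fixed $\mathcal X$, the minimum payoff is the advantage, over the best simulator, of the adversary who follows $a$. It is therefore at most $\mathrm{gap}(\mathcal C)$. The payoff is affine in each player's choice, and the choices range over polytopes. By the minimax theorem there is a family $(g_a)$ with

$$\mathbb E_{\mathcal D}\varphi\le\mathrm{gap}(\mathcal C),\qquad\text{where }\varphi(x)=\max_a\big(\mathrm{win}_a(x)-g_a(x)\big).$$

The constant strategy that submits a best string for $x$ shows that $\varphi(x)\ge0$. So φ is a price.

For (1), draw each $a(s)$ from a distribution representing $g_s$, apply the definition of a price, and average over $a$. □

Next, stopping early cannot produce exposures at a better rate than waiting for them.

**Claim 3.** *For every $x$ and every bounded stopping time σ, $\ \Pr_x[\tau\le\sigma]\le\mathbb E_x\sigma/\mathbb E_x\tau$.*

*Proof.* If no nonempty word of positive $P_x$-probability exposes $x$, both sides vanish. Otherwise such a word appears as a block in finite expected time, so $\mathbb E_x\tau<\infty$. Let $\tau'$ be the exposure time of $S_{\sigma+1},S_{\sigma+2},\dots$. It is distributed as τ and independent of $S^\sigma$, and $\tau\le\sigma+\mathbf 1[\tau>\sigma]\,\tau'$. Take expectations and rearrange. □

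Finally we need a set of databases that is sparse enough to decode, yet has no common breach. For $0<\eta\le1$, an *η-list* Λ contains each $x$ independently with probability $p(x)=\eta\theta(x)$.

**Claim 4.** *Any fixed word exposes, in expectation, at most η members of an η-list. For every $(\mu,\ell)$-decider,*

$$\mathbb E_\Lambda\max_{g\in\mathcal G}\sum_{x\in\Lambda}\frac{\mathcal D(x)}{p(x)}\,g(x)\ \le\ \frac{\mu}{\eta b}+\frac{\ell}{\eta K}+2\mu ,$$

*where the middle term is 0 if $K=\infty$.*

*Proof.* The databases exposed by $v$ have $\sum p(x)\le\eta\sum\mathcal D(x\mid v)\le\eta$.

In the second statement it suffices to consider $g=c_y$. The databases with $\theta(x)=b$ contribute at most $\mathbb E_{\mathcal D}c_y/(\eta b)\le\mu/(\eta b)$. Each of the others has weight $1/(\eta K)$. Let $Z_y$ be the sum of $c_y(x)$ over those others that lie in Λ. Since $e^t\le1+2t$ on $[0,1]$, we have $\mathbb E\,e^{Z_y}\le e^{2\eta K\mu}$. By Jensen's inequality,

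$$\mathbb E\max_yZ_y\le\ln\sum_y\mathbb E\,e^{Z_y}\le\ell+2\eta K\mu.\qquad\square$$

### 2.2 The Bound That Holds for Every Decider

Fix a $(\mu,\ell)$-decider with $\mu\le T^{-4}$, and a price φ with $\mathbb E_{\mathcal D}\varphi=\mathrm{gap}(\mathcal C)$. Take $b=T^4\mu$ and $K=T^4\ell$. We describe a procedure that runs the mechanism until some member of a list is exposed, and then use (1) to remove the runs one at a time.

Fix $\Lambda\subseteq\Omega$. Define $g_v\in\mathcal G$ for words of length at most $T$, from the longest to the shortest.

- If a nonempty suffix of $v$ exposes a member of Λ, pick one such member, and let $g_v=c_y$ for a sure breach $y$ of it.
- Otherwise, if $|v|=T$, choose $g_v$ arbitrarily.
- Otherwise, obtain $g_v$ from the family $(g_{vs})_s$ by (1).

Let σ be the first time at which $S^\sigma$ falls under one of the first two cases. Unrolling the definition gives

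$$g_\emptyset(x)\ge\mathbb E_x[g_{S^\sigma}(x)]-\varphi(x)\,\mathbb E_x\sigma .$$

Now let $x\in\Lambda$, so that $\sigma\le\min\{\tau,T\}$. Put $m=\mathbb E_x\min\{\tau,T\}$. Let $\mathrm{err}_\Lambda(x)$ be the probability under $\Pr_x$ that some block of $S^T$ exposes a member of $\Lambda\setminus\{x\}$. If this does not happen and $\tau\le T$, then $g_{S^\sigma}(x)=1$. Since $\Pr_x[\tau>T]\le m/T$,

$$g_\emptyset(x)+\mathrm{err}_\Lambda(x)\ \ge\ 1-\frac mT-\varphi(x)m\ =\ m\Big(\frac1m-\varphi(x)-\frac1T\Big).$$

The left side is nonnegative and $1\le m\le\mathbb E_x\tau$. Hence

$$g_\emptyset(x)+\mathrm{err}_\Lambda(x)\ \ge\ \frac1{\mathbb E_x\tau}-\varphi(x)-\frac1T\qquad\text{for all }x\in\Lambda.\tag{2}$$

Let Λ be a $T^{-3}$-list. Multiply (2) by $\mathcal D(x)/p(x)$, sum over $x\in\Lambda$, and take expectations. There are three terms.

- The right side becomes $\Gamma(b,K)-\mathrm{gap}(\mathcal C)-1/T$.
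- By Claim 4, the terms $g_\emptyset(x)$ contribute at most $2/T+2\mu\le3/T$.
- The quantity $\mathrm{err}_\Lambda(x)$ is independent of the event $x\in\Lambda$. As $S^T$ has at most $T^2$ blocks, Claim 4 bounds its mean by $1/T$. So these terms contribute at most $1/T$.

We have proved:

**Theorem 5. [Lower Bound]** *Let $T\ge2$ be an integer, $\mu\le T^{-4}$ and $1\le\ell\le\infty$. Every $(\mu,\ell)$-decider, deterministic or not, has $\mathrm{gap}(\mathcal C)\ge\Gamma(T^4\mu,T^4\ell)-5/T$.*

### 2.3 A Matching Decider When Breaches May Be Long

Now fix thresholds $b\ge\max_x\mathcal D(x)$ and $K$, and put $\varphi(x)=1/\mathbb E_x\tau$. We build a decider for which φ is almost a price.

A breach is a *guessing rule* $f$, which assigns a database to each word of length less than $T$. To evaluate $f$, imagine that we know $x$ and may run the mechanism ourselves, paying $\varphi(x)$ per run. We are rewarded if we stop when $f$ guesses $x$, or when $x$ has been exposed. By Claim 3, exposures alone never make a profit.

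Formally, say that $v$ *marks* $x$ if some block of $v$ exposes $x$. For $|v|<T$ let

$$r_f(x,v)=\Big(1-\frac{|v|}T\Big)\,\mathbf 1\big[f(v)=x\text{ or }v\text{ marks }x\big],$$

and let $r_f(x,v)=0$ for $|v|=T$. The decider accepts $f$ with probability

$$c_f(x)=\max_{0\le\sigma\le T}\ \mathbb E_x\big[r_f(x,S^\sigma)-\varphi(x)\sigma\big],$$

where the maximum is over stopping times. The choice $\sigma=0$ shows that $c_f(x)\in[0,1]$, and that the constant rule $f\equiv x$ is a sure breach for $x$.

**Claim 6.** *(a) $\mathbb E_{\mathcal D}c_f\le Tb$ for every $f$. (b) The function $\varphi+1/T$ is a price. More precisely, for any rules $(f_s)_{s\in\Sigma}$ there is a single rule $f$ with*

$$c_f(x)\ge\sum_sP_x(s)c_{f_s}(x)-\varphi(x)-1/T\quad\text{for all }x.$$

*Proof.* (a) For any σ, Claim 3 gives $\Pr_x[S^\sigma\text{ marks }x]\le\varphi(x)\mathbb E_x\sigma$. Therefore

$$c_f(x)\ \le\ \sum_{j<T}\Pr_x\big[f(S^j)=x\text{ and }S^j\text{ does not mark }x\big].\tag{3}$$

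If $v$ does not mark $x$ then $\mathcal D(x\mid v)\le b$. For the empty word this is the assumption on $b$. So the average over $x\sim\mathcal D$ of the $j$th term is at most

$$\sum_{|v|=j}Q(v)\,\mathcal D(f(v)\mid v)\,\mathbf 1[\mathcal D(f(v)\mid v)\le b]\ \le\ b .$$

(b) Put $f(sv)=f_s(v)$, and choose $f(\emptyset)$ arbitrarily. If $v$ marks $x$ then so does $sv$. Hence $r_f(x,sv)\ge r_{f_s}(x,v)-1/T$ whenever $|v|<T$.

Fix $x$, and let $\sigma_s$ attain $c_{f_s}(x)$. We may take $\sigma_s\le T-1$, since a $T$th run earns nothing. To evaluate $f$, take one run $S_1$ and then apply $\sigma_{S_1}$ to the subsequent runs. Compared with $\sum_sP_x(s)c_{f_s}(x)$, this pays $\varphi(x)$ more and loses at most $1/T$ in reward. □

Together with Claim 2, this proves the upper bound when $\ell=\infty$.

### 2.4 A Matching Decider When Breaches Must Be Short

A guessing rule is a huge table. We show that about $K$ of its entries determine its acceptance probabilities approximately, for all databases at once. This is why exposures are rewarded: once the likelihood ratio reaches $K$, the rule no longer matters.

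**Claim 7.** *If $K<\infty$, each rule $f$ has a description of $K(nT)^{O(T)}$ bits that determines $c_f(x)$ to within $1/(2T)$ for every $x$.*

*Proof.* If $K>2^n$, list the values of $c_f$, rounded to multiples of $1/T$. So assume $K\le2^n$.

By backward induction, $c_f=h_\emptyset$, where $h_v=0$ for $|v|=T$ and

$$h_v(x)=\max\Big\{r_f(x,v),\ \sum_sP_x(s)h_{vs}(x)-\varphi(x)\Big\}\qquad\text{for }|v|<T.\tag{4}$$

We have $0\le h_v\le1-|v|/T$. For $Q(v)>0$ write $\rho_x(v)=P_x(v)/Q(v)$. If $v$ is nonempty and $\rho_x(v)\ge K$, then $v$ marks $x$, so $h_v(x)=1-|v|/T$ whatever $f$ is.

Set

$$\delta=\frac1{12T^2},\qquad J=\lceil\log(K\delta^{-T})\rceil,\qquad F=\frac{49nJ^3}{\delta^2},$$

and note that $F=(nT)^{O(1)}$. Let $e_0=0$ and $e_d=(1+\delta)e_{d-1}+2\delta$. We prove the following by induction on $d$.

> Let $|v|=T-d$, $Q(v)>0$ and $1\le B\le K\delta^{-|v|}$. There is a description of at most $nBF^d$ bits that determines $h_v(x)$ to within $e_d$ for all $x$ in $\Omega(v,B)=\{x:\rho_x(v)\ge K/B\}$.

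The decoder knows $v$, $B$ and everything except $f$. The case $d=0$ is trivial.

*Splitting the sum.* Let $d\ge1$ and $x\in\Omega(v,B)$. The distribution $q(s)=Q(vs)/Q(v)$ is positive wherever $P_x$ is. On its support put $\lambda_x(s)=P_x(s)/q(s)$, so that $\rho_x(vs)=\rho_x(v)\lambda_x(s)$. The outputs in the sum in (4) are of three kinds.

- If $\lambda_x(s)\ge B$, then $\rho_x(vs)\ge K$ and the decoder already knows $h_{vs}(x)$.
- The outputs with $\lambda_x(s)<\delta$ have total $P_x$-probability at most δ. We drop them.
- Every other output has a unique *scale* $\kappa\in\{\delta,2\delta,4\delta,\dots\}$ with $\kappa\le\lambda_x(s)<\min\{2\kappa,B\}$. Then $x\in\Omega(vs,B/\kappa)$, and $1\le B/\kappa\le K\delta^{-|v|-1}$.

There are at most $J$ scales below $B$. Let $u_{x,\kappa}(s)$ equal $\lambda_x(s)$ if $s$ has scale κ for $x$, and 0 otherwise. Scale κ contributes $\mathbb E_{s\sim q}[u_{x,\kappa}(s)h_{vs}(x)]$ to the sum.

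*Sampling each scale.* Draw $N_\kappa=\lceil12\kappa nJ^2/\delta^2\rceil$ independent samples from $q$. The variables $u_{x,\kappa}(s)$ and $u_{x,\kappa}(s)h_{vs}(x)$ lie in $[0,2\kappa]$ and have mean at most 1, hence variance at most $2\kappa$. By Bernstein's inequality, each empirical mean is off by more than $\delta/J$ with probability at most

$$2\exp\Big(-\frac{N_\kappa\delta^2}{6\kappa J^2}\Big)\le2e^{-2n}.$$

Since $4\cdot2^ne^{-2n}<1$, some sample is accurate for both variables and all $x\in\Omega(v,B)$. Fix such a sample for each scale.

*The description.* Record $f(v)$. For each scale κ and each sampled $s$, record $s$ and the description for $(vs,B/\kappa)$, padded to its maximum length. Since $N_\kappa\le24\kappa nJ^2/\delta^2$, the total length is at most

$$n+\sum_\kappa N_\kappa\cdot2n\,\frac B\kappa\,F^{d-1}\ \le\ nBF^d .$$

The decoder evaluates (4) using the empirical means, with the recursive estimates in place of $h_{vs}(x)$. Dropping outputs costs δ, and sampling costs δ. The empirical means of the $u_{x,\kappa}$ sum to at most $1+\delta$, so the recursive errors cost at most $(1+\delta)e_{d-1}$. The maximum in (4) does not increase the error. This completes the induction.

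Finally take $v=\emptyset$ and $B=K$. Then $\Omega(v,B)=\Omega$, and $e_T\le2\delta T(1+\delta)^T\le1/(2T)$. □

Keep one rule for each description that occurs, together with the constant rules, and discard the rest. Every rule $f$ has a surviving rule $f'$ with $|c_f-c_{f'}|\le1/T$ pointwise. By Claim 6(b), $\varphi+2/T$ is a price for the pruned decider. Claims 2 and 6(a) now give:

**Theorem 8. [Upper Bound]** *There is an absolute constant $c$ such that, for every integer $T\ge2$, every $b$ with $\max_x\mathcal D(x)\le b\le1/T$, and every $1\le K\le\infty$, some $(Tb,\,K(nT)^{cT})$-decider has $\mathrm{gap}(\mathcal C)\le\Gamma(b,K)+2/T$.*

Theorems 5 and 8 together prove Theorem 1.

#### 2.4.1 Comments

**The original regime.** Suppose the output determines a utility vector $w(x)$ of min-entropy $k$. Then

$$\Pr[\tau>1]\ \le\ K\,\mathbb E_{x\sim\mathcal D}\,Q\{s:s\text{ yields }w(x)\}\ \le\ K2^{-k}.$$

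Claim 3 with $\sigma=1$ gives $\Gamma\ge1-K2^{-k}$. So exact recovery of a high-entropy utility vector, as in [8], is the case in which one run exposes the database.

**Length.** In [8], ℓ is the length of one available breach, whereas ours bounds all acceptable strings. The distinction matters. If a decider for a deterministic mechanism accepts every table of strings whose entry at the true output is a breach, then the simulator can tabulate the adversary.

**Non-triviality.** Condition 1 of Definition 1 is weaker than the assumption in [8] that breaches are hard to find even given the output. This makes Theorem 5 more general, but the decider of Theorem 8 need not meet the stronger assumption. It does meet it if the database has an independent field, uniform on at least $1/b$ values, that San never reads. Indeed, by (3), an adversary without auxiliary information then wins with probability at most $Tb$.

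### 2.5 Independent Rows

Let the database consist of $m$ independent copies of a fixed finite random variable $U$, and let San pass each row independently through a fixed finite channel. Let $I_j$ be the mutual information between $U$ and $j$ conditionally independent outputs of the channel, with $I_0=0$.

As $m\to\infty$, let $\mu\to0$, and suppose that

$$\tfrac1m\log\tfrac1\mu\to\beta\in[0,H_\infty(U)),\qquad\tfrac1m\log\ell\to\alpha\in(0,\infty].$$

We allow $\ell=\infty$. Put $L=\min\{\alpha,H(U)-\beta\}$.

Fix $T$. Since $n=O(m)$, both sides of Theorem 1 use thresholds within a factor $2^{o(m)}$ of $(\mu,\ell)$. By the law of large numbers, for a block $v$ of fixed length $j$,

$$\frac1m\log\frac{\mathcal D(DB\mid v)}{\mathcal D(DB)}\to I_j\qquad\text{and}\qquad\frac1m\log\frac{\theta(DB)}{\mathcal D(DB)}\to L\qquad\text{in probability.}$$

Hence $I_{t-1}<L$ implies $\Pr[\tau<t]\to0$, and $I_t>L$ implies $\Pr[\tau\le t]\to1$. Claim 3 and Jensen's inequality give

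$$\frac{\Pr_x[\tau\le t]}t\ \le\ \frac1{\mathbb E_x\tau}\ \le\ \mathbb E_x\frac1\tau\ \le\ \frac1t+\Pr_x[\tau<t].$$

Averaging over $x$, and letting first $m$ and then $T$ tend to infinity, we obtain:

**Corollary 9. [Harmonic Law]** *In this setting, $\Delta(\mu,\ell)\to1/t$ if $I_{t-1}<L<I_t$, and $\Delta(\mu,\ell)\to0$ if $I_j<L$ for all $j$.*

For example, take uniform bits and flip each with probability 1/4. This is randomized response, which is $(\ln3)$-differentially private. Here $I_1\approx0.189$, $I_2\approx0.332$ and $I_3\approx0.446$. With no bound on the length of a breach, the limiting gap is $1$ for $\mu=2^{-0.9m}$, it is $1/2$ for $\mu=2^{-0.75m}$, and it is $1/3$ for $\mu=2^{-0.6m}$.

## 3 The Case of Deterministic Deciders

The decider of Section 2.3 uses its coins to spread the value of exposure evenly over the runs. A deterministic decider cannot always do so, because the auxiliary information can single out the databases on which a partly successful guess succeeds.

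We make this precise for *query-sampling mechanisms*. Such a mechanism has deterministic queries $w_1,\dots,w_R$. It draws $i$ from a fixed distribution π on $[R]$ and outputs $(i,w_i(x))$. For $A\subseteq[R]$, let $w_A(x)$ be the tuple of answers to the queries in $A$. Say that $A$ *exposes* $x$ if

$$\frac{\mathcal D(x)}{\Pr[w_A(DB)=w_A(x)]}\ \ge\ \theta(x).$$

Define

$$\nu(x)=\min\{\pi([R]\setminus A):A\text{ does not expose }x\},\qquad\Phi(b,K)=\mathbb E_{\mathcal D}\,\nu ,$$

with $\nu(x)=1$ if every set exposes $x$. Thus $\nu(x)$ is the least mass of queries that must be withheld to keep $x$ unexposed.

**Every deterministic decider.** Let $M=T^{2^{R+2}}$, assume $M\mu\le1$, and take $b=M\mu$ and $K=M\ell$. Fix a deterministic $(\mu,\ell)$-decider and an optimal price φ. Let $W=\{x:\nu(x)-\varphi(x)\ge1/T\}$. We show that $W$ is small.

For a tuple $u$ of answers to $A$, say that $(A,u)$ exposes $x$ if $w_A(x)=u$ and $A$ exposes $x$. Given a list Λ, define random strings $y_{A,u}$ in order of decreasing $|A|$.

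- If $(A,u)$ exposes a member of Λ, let $y_{A,u}$ be a sure breach of one such member.
- Otherwise, let $a$ be the strategy that answers $(i,u_i)$ with $y_{A\cup\{i\},(u,u_i)}$ for $i\notin A$, and arbitrarily for $i\in A$. With fresh coins, draw $y_{A,u}$ from a distribution whose success probability is at least $\mathrm{win}_a-\varphi$.

Call $x\in\Lambda$ *isolated* if no pair $(A,w_A(x))$ exposes another member of Λ. Let $x\in W$ be isolated, and consider the $2^R$ strings $y_{A,w_A(x)}$ in the order in which they are drawn. Since the decider is deterministic, each of them either is or is not a breach for $x$.

Condition on any history in which all the earlier ones are breaches for $x$. If $A$ exposes $x$, the current string is a breach too. If not, then $\mathrm{win}_a(x)\ge\pi([R]\setminus A)\ge\nu(x)$, so the current string is a breach with probability at least $1/T$. Hence the last string, the one with $A=\emptyset$, is a breach for $x$ with probability at least $T^{-2^R}$.

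Let Λ be an η-list with $\eta=2^{-R-1}$. As in Claim 4, each pair $(A,u)$ exposes at most η members in expectation. So, given $x\in\Lambda$, it is isolated with probability at least 1/2. Applying Claim 4 to the distribution of the last string,

$$\tfrac12\,T^{-2^R}\,\mathcal D(W)\ \le\ \frac2{\eta M}+2\mu\ \le\ \frac3{\eta M}.$$

Thus $\mathcal D(W)\le12\cdot2^RT^{2^R}/M\le1/T$. Since $\nu\le1$ and $\varphi\ge0$, it follows that $\mathbb E_{\mathcal D}\varphi\ge\Phi(b,K)-2/T$.

**A matching deterministic decider.** Now let $b>\max_x\mathcal D(x)$ and $K>1$, so that the empty set exposes nothing. For each $x$, choose a non-exposing set $A(x)$ that attains $\nu(x)$. Call $(A(x),w_{A(x)}(x))$ the *cell* of $x$.

A breach is a table with one guessed database for each occupied cell. It is accepted on $x$ if the entry in the cell of $x$ is $x$. Every database clearly has a sure breach.

If $x$ has cell $(A,u)$, then non-exposure gives

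$$\Pr[w_A(DB)=u]>1/K\qquad\text{and}\qquad\mathcal D(x)<b\,\Pr[w_A(DB)=u].$$

By the first inequality there are at most $2^RK$ occupied cells, so a table takes at most $2^RKn$ bits. By the second, any fixed table is accepted with probability at most $2^Rb$.

Given a strategy $a$, draw $i\sim\pi$ and build a table as follows. In each cell $(A,u)$ with $i\in A$, copy the entry of the table $a(i,u_i)$. Fill the other cells arbitrarily. On $x$ this wins with probability at least

$$\sum_{i\in A(x)}\pi(i)\,c_{a(i,w_i(x))}(x)\ \ge\ \mathrm{win}_a(x)-\nu(x).$$

So ν is a price, and Claim 2 yields:

**Theorem 10. [Deterministic Deciders]** *Let San be a query-sampling mechanism with $R$ queries, let $T\ge2$ be an integer, and let $M=T^{2^{R+2}}$. If $2^R\max_x\mathcal D(x)<\mu\le1/M$ and $2^Rn<\ell\le\infty$, then*

$$\Phi(M\mu,M\ell)-\frac2T\ \le\ \Delta_{\det}(\mu,\ell)\ \le\ \Phi\Big(\frac\mu{2^R},\frac\ell{2^Rn}\Big).$$

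To compare the two answers, let the database be $R$ independent uniform rows of $m$ bits, and let San publish one uniformly chosen row with its index. Keep $R$ fixed and let $m\to\infty$, with $\mu\to0$, $\frac1m\log\frac1\mu\to\beta\in[0,R)$ and $\frac1m\log\ell\to\alpha\in(0,\infty]$.

Suppose $t-1<\min\{\alpha,R-\beta\}<t$ for an integer $t$. For fixed $T$ and large $m$, at all the thresholds in Theorems 1 and 10, a set of rows exposes the database exactly when it has at least $t$ elements. Then τ is the time needed to collect $t$ distinct rows, and $\nu=1-(t-1)/R$. Hence:

**Corollary 11.** *For this mechanism and these parameters,*

$$\Delta(\mu,\ell)\to\Big(\sum_{j=0}^{t-1}\frac R{R-j}\Big)^{-1},\qquad\Delta_{\det}(\mu,\ell)\to1-\frac{t-1}R .$$

For $R=100$ and $t=10$ these limits are about $0.095$ and $0.91$. Taking $t$ large and $R$ much larger sends them to 0 and 1.

## 4 Discussion

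The adversary sees a single output, yet the guaranteed gap depends on what many outputs would reveal. The reason is that auxiliary information can supply the other outputs. Rerunning a deterministic mechanism teaches nothing new, so each database has exposure time 1 or ∞. For a noisy mechanism, the information in one output does not determine the gap; what matters is how quickly information accumulates.

Three questions remain. First, we have not determined $\Delta_{\det}$ for general noise. The slack in Theorem 10 is doubly exponential in $R$, and for randomized response with $I_{t-1}<L<I_t$ we know only that $\Delta_{\det}$ is asymptotically between $1/t$ and 1. Second, the factor $(nT)^{cT}$ makes the upper bound in Theorem 1 weak when breaches are short, and we do not know the best factor. Third, our adversaries come from the minimax theorem, and our decider solves an optimal stopping problem. It would be interesting to know what replaces the exposure rate when all parties must be efficient.
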